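# GRADIENT PROJECTION WITH A RANDOM DETERMINANT TEST HAS POLYNOMIAL COMPLEXITY FOR CONVEX QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a random working set rule under which conjugate gradient projection has polynomial complexity. The rule releases a random constraint and admits one with probability proportional to a Gram determinant divided by the squared slacks. The search direction is explicit and uses the gradients of the objective and of at most $n$ working constraints.

For convex quadratic objective and constraints, a compact feasible set and any strictly feasible starting point, the method reaches relative accuracy $\varepsilon$ with probability at least $9/10$ in $\tilde O(nm(\Delta+\sqrt m\log(1/\varepsilon)))$ feasible iterations. Here $\Delta$ measures the initial slacks on a logarithmic scale. Neither linear independence nor strict complementarity is assumed.

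For linear and strictly convex quadratic programs started near the central path, a polynomial bound also holds for the plain descent method that releases one constraint, steps along the projected gradient and admits one constraint. Arithmetic is exact throughout.

*Mathematics subject classification:* 90C20, 90C25, 65K05.
*Key words:* Conjugate gradient projection, Working set, Volume sampling, Polynomial complexity.

## 1. Introduction

We study the convex problem

$$f^*=\min\{f(x): g_j(x)\le 0,\ j\in I,\ x\in R^n\},\qquad I=\{1,\dots,m\}. \tag{1}$$

The gradient projection methods of Rosen [23] and Goldfarb [9] select a working set of constraints and obtain the search direction from it by a formula, with no quadratic subproblem. The difficulty lies in the selection. Their theory gives global convergence [6] and local rates that depend on the conditioning of the problem. The choice of working set remains an active subject [11, 14, 21].

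Worst-case results for methods that exchange one constraint at a time are much weaker than those for interior point methods. Wolfe's minimum norm method can take exponentially many steps [3], and the random edge simplex rule superpolynomially many [7]. Randomized pivoting has subexponential upper bounds [8, 12, 15]. Polynomial bounds for linear programs are known when the problem is repeatedly perturbed and transformed [13], or when each direction is found by solving another optimization problem [4]. We know of no polynomial bound for a gradient projection method that works on the given constraints and selects them by a local rule.

Our starting point is the algorithm of Wang, Zhang and Xu [25], which has two notable features. It selects the working set by testing a Gram determinant against the threshold on the slacks. It also adds to the projected gradient a term $B^TU$ with entries $u_j=-|g_j|$ for nonnegative multiplier estimates, and this term moves the point *away* from the working constraints. We show that these features fit together. If the determinant test is made random, the average of such directions is exactly the Newton direction of the logarithmic barrier.

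This leads to three results. In all of them the feasible set is compact, a strictly feasible point is given, and success has constant probability. The symbol $\tilde O$ hides powers of the logarithms of the quantities displayed.

1. For convex quadratic $f$ and $g_j$, Algorithm 1 needs $\tilde O(nm(\Delta+\sqrt m\log(1/\varepsilon)))$ iterations, each with $\tilde O(n)$ changes of the working set (Theorem 2). A redundant ball constraint may have to be appended. No condition number appears.
2. For linear and strictly convex quadratic programs, Algorithm 2 uses only the projected gradient, makes one exchange per iteration and never increases $f$. From a nearly central point, which Algorithm 1 supplies, it needs $\tilde O(n^3m^3\log^2(1/\varepsilon))$ iterations (Theorem 3).
3. A strictly convex quadratic program with rational data is solved exactly after polynomially many changes of the working set, however degenerate its solution is (Theorem 4).

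Several ingredients are known. A least squares solution is a determinantal average of basic solutions [2]. The moment formulas of Lemma 2 are versions of those in [5, 18], and we prove them in the form needed here. Rapid mixing of the exchange walk is due to [1]. Following the central path by very short steps without centering goes back to [16]. Bases and cycles have also been used inside interior point methods [17, 24], where the direction is driven by the barrier gradient, a sum over all constraints. Our algorithms never form this gradient or the Newton matrix. The gradients of the nonworking constraints affect only the exchanges and the step lengths.

The bounds are weaker than those of interior point methods and are not strongly polynomial. The iterates are interior and the bases visited need not be feasible, so we do not obtain a pivot rule for the simplex method.

Section 2 states the algorithms. Sections 3 and 4 analyze them, and Section 5 treats exact solution.

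## 2. Algorithms

Let $X$ be the feasible set, $s_j(x)=-g_j(x)$ and $X^\circ=\{x:s_j(x)>0,\ j\in I\}$. For the analysis put

$$F=-\sum_j\log s_j,\qquad \varphi_t=tf+F\quad(t>0).$$

We make two assumptions.

**A1.** *The functions $f,g_j$ are convex and $C^3$, $X$ is compact, $X^\circ\ne\emptyset$, and every $\varphi_t$ is standard self-concordant on $X^\circ$.*

**A2.** *Either (a) $\nabla^2f+\sum_j\nabla^2g_j$ is positive definite on $X^\circ$, or (b) $f$ and all $g_j$ are affine.*

Self-concordance is automatic for convex polynomials of degree at most two [19, 20]. For such data, A2(a) can always be arranged by appending a ball constraint that contains $X$.

Fix $x\in X^\circ$ and $t>0$. Let $e$ denote a vector of ones, and write

$$c=t\nabla f(x),\qquad a_j=\nabla g_j(x)/s_j(x),\qquad A=(a_j,\ j\in I),\qquad A_J=(a_j,\ j\in J).$$

In case (a), set $\chi=1$ and $H=(t\nabla^2f+\sum_j\nabla^2g_j/s_j)^{-1}$. Up to a scalar factor, $H$ is an inverse Hessian of the Lagrangian. In case (b), set $\chi=0$ and let $H$ be the identity matrix $E$. Then

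$$\nabla\varphi_t(x)=c+Ae,\qquad Q:=\nabla^2\varphi_t(x)=\chi H^{-1}+AA^T\succ0 .$$

We use the norms $\|v\|=(v^TQv)^{1/2}$ and $\|v\|_*=(v^TQ^{-1}v)^{1/2}$. Since $AA^T\preceq Q$, we have $\|Ay\|_*\le\|y\|_2$, and in particular $\|Ae\|_*\le\sqrt m$.

A set $J\subseteq I$ is *independent* if $A_J$ has full column rank. For such a set define

$$M_J=A_J^THA_J,\qquad P_J=H-HA_JM_J^{-1}A_J^TH,\qquad z_J=-HA_JM_J^{-1}e, \tag{2}$$

with $P_\emptyset=H$ and $z_\emptyset=0$. Here $P_J$ is the conjugate projection. In the notation of [25], $z_J$ is $B^TU$ with all $u_j=-|g_j|$. For independent $K$ with $|K|<n$, let

$$\tau_K=\chi(n-|K|)+\sum_{j\in I}a_j^TP_Ka_j>0,\qquad \Pi_K=P_K/\tau_K. \tag{3}$$

The *admissible* sets are all independent sets in case (a), and the independent sets of size $n$ in case (b). Let $\pi$ be the probability distribution on admissible sets proportional to

$$w(J)=\det M_J=\frac{\det\big(\nabla g_i^TH\nabla g_j\big)_{i,j\in J}}{\prod_{j\in J}g_j(x)^2},\qquad w(\emptyset)=1 .$$

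The following operation replaces the determinant test.

**Exchange** from an admissible set $J$.

* *Release.* Remove at most one element of $J$, each element being chosen with probability $1/n$. Call the result $K$.
* *Admit.* Add at most one index to $K$, the index $j$ being chosen with probability $a_j^TP_Ka_j/\tau_K$.

Since

$$w(K\cup\{j\})=w(K)\,a_j^TP_Ka_j\qquad(j\notin K), \tag{4}$$

the new set is admissible. With the usual rank-one updates, an exchange costs $O(n(m+n))$ operations.

In case (b), $K$ determines an edge direction $v$. The index $j$ then enters with probability proportional to the inverse square of the ratio $s_j/|\nabla g_j^Tv|$, so the rule is a randomized two-sided ratio test.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\zeta\le1/2$ and $T(\zeta)=\lceil C_0n\log(n/\zeta)\rceil$. After $T(\zeta)$ exchanges at fixed $(x,t)$, started from any admissible set, the law of the working set is within total variation distance $\zeta$ of $\pi$.*

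*Proof.* We use the main theorem of [1]. Suppose a distribution on the $n$-element subsets of a finite set has a generating polynomial that is log-concave on the positive orthant. Its down-up walk removes a uniformly chosen element, and then adds an element with probability proportional to the weight of the resulting set. From any state in the support, this walk is $\zeta$-close to the distribution after $O(n\log(n/\zeta))$ steps.

Homogeneous real stable polynomials with nonnegative coefficients are log-concave on the positive orthant [10]. The determinant of a linear pencil of positive semidefinite matrices is real stable unless it vanishes identically. In case (b), the generating polynomial of $w$ is $\det(\sum_jy_ja_ja_j^T)$, and an exchange is a step of the down-up walk. This proves case (b).

In case (a), the polynomial

$$\det H\cdot\det\Big(y_0H^{-1}+\sum_jy_ja_ja_j^T\Big)=\sum_Jw(J)\,y_0^{\,n-|J|}\prod_{j\in J}y_j$$

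is real stable. Replace $y_0^k$ by the $k$th elementary symmetric polynomial in $n$ dummy variables, divided by $\binom nk$. Stability is preserved, by the Grace–Walsh–Szegő theorem. The result generates a distribution on $n$-element sets whose intersection with $I$ has law $\pi$.

In its down-up walk, suppose the removal leaves $K\subseteq I$ and $k-1$ dummies, where $k=n-|K|$. Adding $j\in I\setminus K$ has weight $w(K\cup\{j\})/\binom n{k-1}$. Adding a dummy has total weight

$$(n-k+1)\,w(K)\Big/\binom nk=k\,w(K)\Big/\binom n{k-1}.$$

By (4), the intersection with $I$ therefore moves exactly by exchanges. ∎

Let $\nu$ be the law of the set $K$ obtained by a release from $J\sim\pi$.

**Lemma 2.** *The following relations hold.*

*(i) $\Pi_KQ\Pi_K\preceq\Pi_K$, and hence $0\preceq\Pi_K\preceq Q^{-1}$.*

*(ii) $\mathbb E_\nu\Pi_K=Q^{-1}/n$.*

*(iii) $\mathbb E_\pi z_J=-Q^{-1}Ae$ and $\mathbb E_\pi\|z_J\|^2\le nm$.*

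*(iv) In case (a), $\mathbb E_\pi P_J=Q^{-1}$ and $\mathbb E_\pi z_J^TH^{-1}z_J\le m$.*

*Proof.* We first treat case (a), using only $H\succ0$ and $Q=H^{-1}+AA^T$.

We have $P_KH^{-1}P_K=P_K$ and $(a_j^TP_Kv)^2\le(a_j^TP_Ka_j)(v^TP_Kv)$. Thus $P_KQP_K\preceq\tau_KP_K$, which gives (i).

Put $M=A^THA$, and define $M_J$ and $w(J)=\det M_J$ for every $J\subseteq I$. Then

$$Z:=\sum_Jw(J)=\det(E+M)=\det H\det Q.$$

Apply this identity after appending a column $v$ to $A$, and use (4). The result is

$$\sum_{J\text{ independent}}w(J)(1+v^TP_Jv)=Z(1+v^TQ^{-1}v).$$

Hence $\mathbb E_\pi P_J=Q^{-1}$. For $|K|<n$, (4) also gives

$$\nu(K)=\frac{n-|K|}n\pi(K)+\frac1n\sum_{j\notin K}\pi(K\cup\{j\})=\frac{\tau_K}n\pi(K).$$

Since $P_J=0$ when $|J|=n$, (ii) follows.

Next expand $\det(E+A^TH(A+ve^T))$ in principal minors. The minors of dependent sets vanish, so

$$\sum_{J\text{ independent}}w(J)(1-z_J^Tv)=\det H\det\big(Q+v(Ae)^T\big)=Z\big(1+(Ae)^TQ^{-1}v\big).$$

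Thus $\mathbb E_\pi z_J=\bar z:=-Q^{-1}Ae$.

For the second moment, let $\psi(z)=z^TH^{-1}z+\|A^Tz+e\|_2^2$. Then

$$\psi(z)=\psi(\bar z)+\|z-\bar z\|^2,\qquad \psi(\bar z)=m-\|\bar z\|^2=e^T(E+M)^{-1}e.$$

For $S\subseteq I$ put $b(S)=\det(M_S+ee^T)-\det M_S\ge0$. Summing principal minors gives $\sum_Sb(S)=Z\psi(\bar z)$. For independent $J$ we have $b(J)=w(J)z_J^TH^{-1}z_J$, which completes (iv).

For independent $J$ and $j\notin J$, block elimination gives

$$b(J\cup\{j\})=w(J)\big[(a_j^TP_Ja_j)\,z_J^TH^{-1}z_J+(1+a_j^Tz_J)^2\big].$$

By continuity in the entry $M_{jj}$, this also holds when $J\cup\{j\}$ is dependent. Since $1+a_j^Tz_J=0$ for $j\in J$,

$$w(J)\psi(z_J)\le b(J)+\sum_{j\notin J}b(J\cup\{j\}).$$

Sum over independent $J$. These have at most $n$ elements, so each $b(S)$ occurs at most $n+1$ times. Hence $\mathbb E_\pi\psi(z_J)\le(n+1)\psi(\bar z)$, and

$$\mathbb E_\pi\|z_J\|^2=\|\bar z\|^2+\mathbb E_\pi\|z_J-\bar z\|^2\le\|\bar z\|^2+n\psi(\bar z)\le nm .$$

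In case (b), $A$ has rank $n$ because $X$ is bounded. Apply the above with $H=E/\epsilon$ and let $\epsilon\downarrow0$. The vectors $z_J$ do not depend on $\epsilon$, while $Q,\pi,\nu,\Pi_K$ tend to their counterparts in case (b). All sums are finite, so (i)–(iii) pass to the limit. ∎

**Theorem 1.** *Let $J\sim\pi$ and $K\sim\nu$ have any joint law, and put*

$$d=-n\Pi_Kc+z_J. \tag{5}$$

*Then $\mathbb Ed=-Q^{-1}\nabla\varphi_t(x)$ and $\mathbb E\|d\|^2\le2n(\|c\|_*^2+m)$.*

*Proof.* The mean follows from Lemma 2(ii),(iii). By Lemma 2(i),(ii),

$$\mathbb E\|n\Pi_Kc\|^2\le n^2\,\mathbb E\,c^T\Pi_Kc=n\|c\|_*^2.$$

Combine this with Lemma 2(iii). ∎

We now state the algorithms. The constants are chosen for ease of proof.

**Algorithm 1.**

**Step 0.** Choose $x_0\in X^\circ$, $\eta\in(0,1/10]$ and $L\ge1$. Choose $V>0$ and $\Delta$ with

$$V\ge\max_Xf-f^*,\qquad \Delta\ge1+F(x_0)-\min F.$$

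It suffices that $\Delta\ge1+\sum_j\log(\max_Xs_j/s_j(x_0))$. Set $t_0=1/V$, $k=0$ and

$$\ell=\log\frac{10nm\Delta L}\eta,\qquad\delta=\frac\eta{100\ell},\qquad h=\frac{\delta^2}{10nm},\qquad\gamma=\frac{h\eta}{400\sqrt m},$$

$$N_1=\Big\lceil\frac{480\Delta}{h\eta^2}\Big\rceil,\qquad N=N_1+\Big\lceil\frac{2L}\gamma\Big\rceil .$$

**Step 1.** At $(x_k,t_k)$, make $T(h)+1$ exchanges from any admissible set. Let $K$ and $J$ be the sets after the last release and the last admission.

**Step 2.** Compute $d$ by (5). Put $u_k=hd$ if $h\|d\|\le\delta$, and $u_k=0$ otherwise. Set $x_{k+1}=x_k+u_k$.

**Step 3.** Set $t_{k+1}=t_k$ if $k<N_1$, and $t_{k+1}=(1+\gamma)t_k$ otherwise. Increase $k$ by one, and return to Step 1 if $k<N$.

The test in Step 2 uses $\|d\|^2=\chi d^TH^{-1}d+\sum_j(a_j^Td)^2$ and does not require $Q$.

The second algorithm is for affine constraints, where admissibility does not depend on $x$. Its parameters are specified in Theorem 3.

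**Algorithm 2.**

**Step 0.** Choose $x_0\in X^\circ$, $t_0>0$, $\gamma>0$, $N$ and an admissible set $J_0$. Set $k=0$.

**Step 1.** At $(x_k,t_k)$, make one exchange: release from $J_k$ to get $K_k$, and admit to get $J_{k+1}$.

**Step 2.** Set

$$x_{k+1}=x_k-\frac{\gamma nt_k}{\tau_{K_k}}P_{K_k}\nabla f(x_k).$$

If this point is not in $X^\circ$, discard it and stop.

**Step 3.** Set $t_{k+1}=(1+\gamma)t_k$. Increase $k$ by one, and return to Step 1 if $k<N$.

## 3. Convergence

This section treats Algorithm 1. Let $x(t)$ minimize $\varphi_t$, and put

$$\lambda(x,t)=\|\nabla\varphi_t(x)\|_*,\qquad\Phi(x,t)=\varphi_t(x)-\varphi_t(x(t)).$$

We use the following standard consequences of self-concordance [19, Section 4.1].

* **(S1)** If $\|u\|<1$, then $x+u\in X^\circ$. If $\|u\|\le1/2$, then $\varphi_t(x+u)\le\varphi_t(x)+\nabla\varphi_t(x)^Tu+\|u\|^2$.
* **(S2)** We have $\Phi\ge\lambda-\log(1+\lambda)$. If $\lambda\le1/2$, then $\Phi\le\lambda^2$ and $\|x-x(t)\|\le\lambda/(1-\lambda)$.

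For $\eta\le1/10$, (S2) implies

$$\Phi\le\eta^2/3\ \Rightarrow\ \lambda\le\eta,\qquad\qquad\Phi>\eta^2/16\ \Rightarrow\ \lambda>\eta/4. \tag{6}$$

**Lemma 3.** *(i) If $t=1/V$, then $\|c\|_*\le1$ at every $x\in X^\circ$.*

*(ii) If $\lambda(x,t)\le1/10$, then $\|c\|_*\le2\sqrt m$ and $f(x)-f^*\le2m/t$.*

*(iii) If $\lambda(x,t)\le\eta\le1/10$ and $0\le2\gamma\sqrt m\le\eta$, then $\Phi(x,(1+\gamma)t)\le\Phi(x,t)+5\gamma\eta\sqrt m$.*

*Proof.* (i) For $\|u\|<1$, (S1) and convexity give $c^Tu\le t(f(x+u)-f(x))\le1$.

(ii) We have $\|c\|_*\le\lambda+\|Ae\|_*\le2\sqrt m$. Weak duality with the multipliers $1/(ts_j(x(t)))$ gives $f(x(t))-f^*\le m/t$. Moreover,

$$t(f(x)-f(x(t)))\le c^T(x-x(t))\le2\sqrt m/9\le m.$$

(iii) Let $t'=(1+\gamma)t$. The matrix $Q$ is nondecreasing in $t$, so $\lambda(x,t')\le\eta+\gamma\|c\|_*\le2\eta$. By (S2), $\|x-x(t')\|\le5\eta/2$ in the norm at $(x,t')$, and hence also in the norm at $(x,t)$. Since $\varphi_t(x(t'))\ge\varphi_t(x(t))$,

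$$\Phi(x,t')-\Phi(x,t)\le\gamma t\big(f(x)-f(x(t'))\big)\le\gamma c^T(x-x(t'))\le5\gamma\eta\sqrt m.\qquad∎$$

Write $\Phi_k$ and $\lambda_k$ for the values at $(x_k,t_k)$, and $\rho_k=\nabla\varphi_{t_k}(x_k)$. Let $\mathbb E_k$ denote expectation given the history at the start of iteration $k$.

**Lemma 4.** *Suppose $\|c\|_*\le2\sqrt m$ at $(x_k,t_k)$. Then $\mathbb E_k\|u_k\|^2\le2h\delta^2$. If also $\Phi_k>\eta^2/16$, then*

$$\mathbb E_k\big[\rho_k^Tu_k+\|u_k\|^2\big]\le-h\eta^2/24 .$$

*Proof.* Suppose first that the last exchange starts from the law $\pi$. This law is stationary, so $K\sim\nu$ and $J\sim\pi$. Theorem 1 gives

$$\mathbb E\|hd\|^2\le10nmh^2=h\delta^2.$$

Discarding the steps with $\|hd\|>\delta$ changes the mean by at most $\mathbb E\|hd\|^2/\delta\le h\delta$.

By Lemma 1, the actual law of $(K,J)$ is within distance $h$ of this ideal law. Since $\|u_k\|\le\delta$, we obtain

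$$\|\mathbb E_ku_k+hQ^{-1}\rho_k\|\le3h\delta,\qquad\mathbb E_k\|u_k\|^2\le2h\delta^2 .$$

The expectation in the statement is therefore at most $-h(\lambda_k^2-3\delta\lambda_k-2\delta^2)$. By (6), $\lambda_k>\eta/4\ge25\delta$, so this is at most $-\frac23h\lambda_k^2\le-h\eta^2/24$. ∎

**Theorem 2.** *Under A1 and A2, all iterates of Algorithm 1 are strictly feasible. With probability at least $9/10$,*

$$\lambda(x_k,t_k)\le\eta\quad\text{and}\quad f(x_k)-f^*\le2mV(1+\gamma)^{-(k-N_1)}\qquad(N_1\le k\le N).$$

*In particular, let $\eta=1/10$ and $L=\log(2m/\varepsilon)$ with $0<\varepsilon\le1/2$. Then $f(x_N)-f^*\le\varepsilon V$ with this probability, where*

$$N=O\big(nm(\Delta+\sqrt mL)\,\ell^2\big),$$

*and each iteration makes $O(n\ell)$ exchanges.*

*Proof.* Feasibility follows from (S1) and $\|u_k\|\le\delta$.

*Reaching the central path.* Let $k_0$ be the first index with $\Phi_{k_0}\le\eta^2/16$. We have $\Phi_0\le\Delta$. For $k<\min(k_0,N_1)$, Lemmas 3(i) and 4 and (S1) give

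$$\mathbb E_k\Phi_{k+1}\le\Phi_k-h\eta^2/24.$$

Thus $\mathbb E\min(k_0,N_1)\le24\Delta/(h\eta^2)$. By Markov's inequality, $\Pr(k_0>N_1)\le1/20$.

*Staying near it.* Suppose $\Phi_k\le\eta^2/4$. Then $\lambda_k\le\eta$, and

$$\Phi(x_{k+1},t_k)\le\eta^2/4+\eta\delta+\delta^2\le\eta^2/3.$$

By (6), Lemma 3(iii) applies at $(x_{k+1},t_k)$. Whether or not $t$ is increased,

$$\Phi_{k+1}-\Phi_k\le D_k:=\rho_k^Tu_k+\|u_k\|^2+h\eta^2/80 .$$

We have $|D_k|\le(\eta+\delta)\|u_k\|+h\eta^2/80$. Hence $|D_k|\le2\eta\delta$, and $\mathbb E_kD_k^2\le5h\eta^2\delta^2$ by Lemmas 3(ii) and 4.

If in addition $\Phi_k>\eta^2/16$, then $\mathbb E_kD_k\le-h\eta^2/40$. Put $\theta=1/(2\eta\delta)$. Since $\exp y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_k\exp(\theta D_k)\le1-\frac{h\eta}{80\delta}+\frac{5h}4\le1 .$$

So $\exp(\theta\Phi_k)$ is a supermartingale while $\Phi_k$ stays in $(\eta^2/16,\eta^2/4]$.

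If $\Phi_k$ exceeds $\eta^2/4$ after time $k_0$, then at some index $k_1$ it enters this interval with $\Phi_{k_1}\le\eta^2/16+2\eta\delta$, and next leaves it at the upper end. For each fixed $k_1$, optional stopping bounds the probability of this by

$$\exp\big(\theta(2\eta\delta-3\eta^2/16)\big)\le\exp(1-9\ell).$$

Put $Y=\exp\ell\ge100$. The definitions in Step 0 give $N\le10^4\ell^2Y^4\le Y^7$. The sum over $k_1$ is therefore at most $3Y^{-2}<1/20$.

Thus, with probability at least $9/10$, we have $\Phi_k\le\eta^2/4$ for all $N_1\le k\le N$. The assertions follow from (6), Lemma 3(ii) and $(1+\gamma)^{2L/\gamma}\ge\exp L$. ∎

## 4. The Rate of Convergence of the Descent Algorithm

Algorithm 2 has no centering term to correct its errors, and its working set is not given time to mix between steps. We show that the errors nevertheless stay small. In addition to A1, we assume the following, which implies A2.

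**A3.** *The $g_j$ are affine, and $f$ has a constant Hessian $G$ that is either positive definite or zero.*

Compactness of $X$ now gives $m>n$. The step is $u_k=-\gamma n\Pi_{K_k}c$, evaluated at $(x_k,t_k)$. All constants implied by $O(\cdot)$ are absolute.

**Lemma 5.** *If $\gamma n\le1$, then $f(x_{k+1})\le f(x_k)$, with strict inequality unless $u_k=0$.*

*Proof.* By $tG\preceq Q$ and Lemma 2(i),

$$t_k\big(f(x_{k+1})-f(x_k)\big)\le c^Tu_k+\tfrac12\|u_k\|^2\le-\tfrac12\gamma n\,c^T\Pi_{K_k}c .\qquad∎$$

Put $\omega=2\gamma n\sqrt m$ and $T=T(\omega)$. We assume $\omega\le1/10$ and $T\omega\le1/10$, which will hold for our choice of $\gamma$. Let $\kappa$ be the first index with $\lambda_\kappa>1/10$.

For $k<\kappa$, Lemmas 2(i) and 3(ii) give $\|u_k\|\le\omega$. Hence $x_{k+1}\in X^\circ$, and

$$\Big|\frac{s_j(x_{k+1})}{s_j(x_k)}-1\Big|\le\omega\quad(j\in I),\qquad1\le\frac{t_{k+1}}{t_k}\le1+\omega. \tag{7}$$

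For the analysis, freeze $(x_k,t_k)$ from time $\kappa$ on and let the exchanges continue. This does not change $\kappa$, and (7) then holds for all $k$.

Let $\|\cdot\|_{*,k}$ be the dual norm at $(x_k,t_k)$. Let $|\cdot|_k$ be the dual norm at $(x(\bar t_k),\bar t_k)$, where $\bar t_k=t_0(1+\gamma)^k$. The second norm is not random.

**Lemma 6.** *For every vector $v$,*

*(i) $|v|_k\le2m\|v\|_{*,i}$ whenever $i\le k$ and $i<\kappa$;*

*(ii) $\|v\|_{*,k+1}\le2|v|_k$ whenever $k<\kappa$.*

*Proof.* We have $Q(x,t)=tG+\sum_j\nabla g_j\nabla g_j^T/s_j(x)^2$. Suppose $t'\ge t$, $\beta\ge1$ and $s_j(x')\le\beta s_j(x)$ for all $j$. Then $Q(x,t)\preceq\beta^2Q(x',t')$, so the dual norm at $(x',t')$ is at most $\beta$ times that at $(x,t)$.

For $i<\kappa$, (S2) gives $8/9\le s_j(x(t_i))/s_j(x_i)\le10/9$. Together with (7), this proves (ii).

For $t'\ge t$ we have $f(x(t'))\le f(x(t))$. Using $\nabla F(x(t))=-t\nabla f(x(t))$ and convexity,

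$$\sum_j\frac{s_j(x(t'))}{s_j(x(t))}=m+t\nabla f(x(t))^T(x(t')-x(t))\le m .$$

So no slack grows by more than a factor $m$ along the central path, and (i) follows. ∎

Define

$$\xi(x,t,K)=\gamma(c-nQ\Pi_Kc).$$

By Lemma 2(ii), this vector has mean zero when $K\sim\nu$. By Lemmas 2(i) and 3(ii), $\|\xi\|_*\le\omega$ when $\lambda(x,t)\le1/10$. Write $\xi_i=\xi(x_i,t_i,K_i)$.

**Lemma 7.** *For $i<\kappa$, we have $\|\rho_{i+1}-\rho_i-\xi_i\|_{*,i}\le3\omega^2$.*

*Proof.* Put $y=A^Tu_i$, so that $\|y\|_2\le\omega$ and $\nabla F(x_{i+1})=\sum_ja_j/(1-y_j)$. Then

$$\rho_{i+1}-\rho_i=(\gamma c+Qu_i)+\gamma t_iGu_i+\sum_j\frac{y_j^2}{1-y_j}\,a_j .$$

The first term is $\xi_i$. The other two have dual norms at most $\gamma\omega\le\omega^2$ and $2\omega^2$. ∎

To handle the dependence between successive working sets, we evaluate $\xi$ at a delayed point. For $i\ge T$, put $\hat\xi_i=\xi(x_{i-T},t_{i-T},K_i)$ if $i-T<\kappa$, and $\hat\xi_i=0$ otherwise.

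**Lemma 8.** *For $i\ge T$,*

*(i) $\|\mathbb E_{i-T}\hat\xi_i\|_{*,i-T}=O(T^2\omega^2)$;*

*(ii) $\|\xi_i-\hat\xi_i\|_{*,i-T}=O(T\omega^2)$ if $i<\kappa$.*

*Proof.* Mark the quantities at time $i-T$ with a prime. By (7), during the next $T$ iterations $t$ and all slacks change by factors $1+O(T\omega)$. For fixed $K$, the matrix $P_K$ is constant in case (b), and is a constant matrix divided by $t$ in case (a). Hence all the numbers $a_j^TP_Ka_j$ and $\tau_K$ change by factors $1+O(T\omega)$. So do all the probabilities in the admission step.

(i) Condition on the history at time $i-T$, and assume $i-T<\kappa$. Couple the next $T$ exchanges with exchanges made at the fixed pair $(x',t')$ from the same set. While the two sets agree, use the same release and a maximal coupling of the admissions. Each exchange separates the sets with probability $O(T\omega)$.

By Lemma 1, the law of $J_i$ is therefore within $\omega+O(T^2\omega)$ of $\pi'$. The law of $K_i$ is within the same distance of $\nu'$. Since $\xi(x',t',\cdot)$ has $\nu'$-mean zero and norm at most $\omega$, (i) follows.

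(ii) At time $i$, the matrix $\Pi_K$ equals $\Pi_K'$ times a scalar $1+O(T\omega)$, and

$$-O(T\omega)Q'\preceq Q-Q'\preceq O(T\omega)Q'.$$

The same comparison holds at the intermediate times, so $x_i-x'$ has norm $O(T\omega)$ at $(x',t')$. Consequently

$$c-c'=(t_i/t'-1)c'+t_iG(x_i-x')$$

has dual norm $O(T\omega\sqrt m)$ there. Insert these estimates in the definition of $\xi$, and use $\Pi_K'\preceq Q'^{-1}$ and $\|c'\|_{*,i-T}\le2\sqrt m$. The difference is $O(\gamma n\sqrt m\,T\omega)=O(T\omega^2)$. ∎

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Assume A1, A3 and $\lambda(x_0,t_0)\le1/(100m)$. For $L\ge1$, run Algorithm 2 from any admissible $J_0$ with*

$$\gamma=\frac{c_1}{n^3m^3L\log^2(10nmL)},\qquad N=\Big\lceil\frac{2L}\gamma\Big\rceil .$$

*Then $f(x_k)$ is nonincreasing. With probability at least $9/10$, all $N$ steps are strictly feasible and*

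$$f(x_N)-f^*\le2m\exp(-L)/t_0 .$$

*Proof.* Put $\Lambda=\log N$ and

$$\alpha=c_1\Lambda^2/\log^2(10nmL)=O\big(c_1\log^2(1/c_1)\big).$$

Thus $\alpha\to0$ as $c_1\to0$, uniformly in $n,m,L$. We have $T=O(n\Lambda)$ and $N\omega^2=O(\gamma n^2mL)$. Using $n<m$, we obtain

$$mT\omega=O(\alpha),\qquad mNT^2\omega^2=O(\alpha),\qquad m^2\omega^2NT\Lambda=O(\alpha). \tag{8}$$

For small $c_1$, the conditions $\gamma n\le1$, $\omega\le T\omega\le1/10$ and $T+1\le N$ hold. Monotonicity is then Lemma 5.

Let $\zeta_i=\hat\xi_i-\mathbb E_{i-T}\hat\xi_i$, and fix $k<N$. By Lemma 6(i), $|\zeta_i|_k\le4m\omega$ for $T\le i\le k$. The vector $\zeta_i$ is determined by the history at time $i+1$. Hence the $\zeta_i$ with $i$ in one residue class modulo $T+1$ are martingale differences. Each class has at most $2N/(T+1)$ terms.

We use the following inequality [22]. A sum of $p$ martingale differences of norm at most $b$ in a Hilbert space has norm at least $y$ with probability at most $2\exp(-y^2/(2pb^2))$. Apply it in the norm $|\cdot|_k$ with $y^2=2pb^2\log(20N^2)$, and take a union bound over the at most $N^2$ choices of $k$ and a class. With probability at least $9/10$,

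$$\Big|\sum_{i=T}^k\zeta_i\Big|_k=O\big(m\omega\sqrt{NT\Lambda}\big)=O(\sqrt\alpha)\qquad\text{for all }k<N. \tag{9}$$

Suppose that (9) holds and that $\kappa=k+1\le N$. Sum the relation of Lemma 7 over $i\le k$. For $i<T$ use $\|\xi_i\|_{*,i}\le\omega$, and for $i\ge T$ write

$$\xi_i=(\xi_i-\hat\xi_i)+\mathbb E_{i-T}\hat\xi_i+\zeta_i .$$

Lemmas 6(i) and 8, together with (8) and (9), give

$$|\rho_{k+1}|_k\le2m\lambda_0+2mT\omega+O(mNT^2\omega^2)+O(\sqrt\alpha)\le\frac1{50}+O(\sqrt\alpha).$$

For small $c_1$ this is at most $1/20$. Lemma 6(ii) then gives $\lambda_{k+1}\le1/10$, contradicting the definition of $\kappa$.

Hence $\kappa>N$ whenever (9) holds. Lemma 3(ii) and $t_N\ge t_0\exp L$ finish the proof. ∎

By Theorem 2, the first $N_1$ iterations of Algorithm 1 with $\eta=1/(100m)$ produce a suitable starting point with probability at least $9/10$. Here $t_0=1/V$ and $N_1=O(nm^5\Delta\ell^2)$. Taking $L=\log(2m/\varepsilon)$ in Theorem 3 then gives accuracy $\varepsilon V$. The objective need not decrease during this preliminary phase.

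## 5. Exact Solution and an Example

Assume A1 and A3 with $G\succ0$. Let $x^*$ solve (1), and write $\|v\|_G^2=v^TGv$. For independent $J$, put

$$x_J=x-P_Jc-z_J .$$

This is the full step along the direction $d^0$ of [25]. The point $x_J$ minimizes $f$ on $\{g_j=0,\ j\in J\}$, so it does not depend on $(x,t)$. Let $\sigma$ be the least nonzero value of $\|x_J-x^*\|_G$.

**Theorem 4.** *Under these assumptions, if $\lambda(x,t)\le1/10$ and $J\sim\pi$, then*

$$\Pr(x_J\ne x^*)\le\frac{18m}{t\sigma^2}. \tag{10}$$

*Suppose further that the data and $x_0$ are rational. Then Algorithm 1, followed by one more Step 1 and the step to $x_J$, returns $x^*$ with probability at least $4/5$, for parameters that make the number of exchanges polynomial in the input length.*

*Proof.* Here $H^{-1}=tG$, and $P_JH^{-1}z_J=0$. By Lemmas 2(iv) and 3(ii),

$$t\,\mathbb E\|x_J-x\|_G^2=\mathbb E\,c^TP_Jc+\mathbb E\,z_J^TH^{-1}z_J\le\|c\|_*^2+m\le5m .$$

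Since $x$ is feasible, $t\|x-x^*\|_G^2\le2t(f(x)-f^*)\le4m$. Therefore $t\,\mathbb E\|x_J-x^*\|_G^2\le18m$, and Markov's inequality gives (10).

By Carathéodory's theorem, some multiplier at $x^*$ has independent support, so $x^*$ is one of the points $x_J$. By Cramer's rule, all these points and all vertices of $X$ have polynomial encoding length. Hence $\log(1/\sigma)$ has a polynomial upper bound, and $\log V$ and $\Delta$ can be chosen polynomially bounded.

Take $\eta=1/10$ and a polynomially bounded $L\ge\max\{1,\log(360mV/\sigma^2)\}$. On the event of Theorem 2, the bound (10) at $(x_N,t_N)$ is at most $1/20$. The sampling error of Lemma 1 adds at most $h<1/20$. The probability of success is at least $(9/10)^2>4/5$. ∎

The proof does not require the working set to settle, which is why strict complementarity plays no role. We report no numerical tests, but the following example can be checked by hand.

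**Example.** Minimize $x^2/2$ on $R$ subject to $g_1=g_2=-x\le0$ and $g_3=x-1\le0$. Both linear independence and strict complementarity fail at $x^*=0$.

| $J$ | $w(J)$ | $z_J$ | $x_J$ | limit of $\pi(J)$ at $x(t)$ as $t\to\infty$ |
|---|---|---|---|---|
| $\emptyset$ | $1$ | $0$ | $0$ | $1/2$ |
| $\{1\}$ | $1/(tx^2)$ | $x$ | $0$ | $1/4$ |
| $\{2\}$ | $1/(tx^2)$ | $x$ | $0$ | $1/4$ |
| $\{3\}$ | $1/(t(1-x)^2)$ | $x-1$ | $1$ | $0$ |

Here $K=\emptyset$ always, and the mean of (5) is

$$-\frac{tx-2/x+1/(1-x)}{t+2/x^2+1/(1-x)^2},$$

which is the Newton direction of $\varphi_t$. The last column follows from $tx(t)^2\to2$. Three working sets keep positive probability in the limit, and each of them gives the exact solution.
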